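# Compositional Automata Learning with Arbitrary Counter-examples and Optimal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional automata learning infers the components of a concurrent system from queries about the whole system. Henry, Mousavi, Neele and Sammartino gave an algorithm that also discovers the component alphabets. Their theorem establishes termination and correctness when counter-examples are shortest. It bounds neither the number of queries nor the quality of the decomposition. We strengthen it in all three respects. Our algorithm accepts arbitrary counter-examples and asks at most $4\ell+2$ equivalence queries, where $\ell$ is the total description length of the components. It returns the best valid distribution of the alphabet in any prescribed order of preference, and never submits a hypothesis over a worse one. When small alphabets are preferred, the number of membership queries is polynomial for every fixed size of the component alphabets. The price is that intermediate hypotheses can be very large, and we prove that this is unavoidable. For $k$ components with $n$ states each, learners whose hypotheses have at most $2^{n^{\gamma}}$ states need $n^{(1-\varepsilon)k}$ queries, for every $\varepsilon>0$, a suitable $\gamma>0$ and all $k\le n^{\gamma/2}$. The exponent is essentially tight. In particular, the earlier algorithm needs exponentially many queries on systems that ours learns with polynomially many.

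## 1. Introduction

Active automata learning builds a state-based model of a black-box system by experimenting with it [Ang87, Vaa17]. Experiments are usually the expensive resource, and concurrency makes them numerous. A system of $k$ components with $n$ states each can have $n^k$ states, and classical learners spend queries on every one of them.

Compositional learning tries to pay only for the components. Neele and Sammartino [NS23] learn synchronizing components whose alphabets are given. Henry, Mousavi, Neele and Sammartino [HMNS25] also infer the family of alphabets, called a *distribution*. Their main theorem [HMNS25, Theorem 7.3] says that their algorithm terminates with a parallel composition equivalent to the system.

That theorem leaves three questions open. First, it needs a Teacher that returns shortest counter-examples. Second, the distribution is chosen greedily and can connect actions needlessly. Both points are named as future work in [HMNS25]. Third, the large savings in queries reported there are experimental, and no bound in terms of the components is proved.

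This paper answers the three questions. Write $\ell$ for the number of bits needed to describe the system as a parallel composition (Definition 4.3). For $k$ components with at most $n\ge2$ states and $d$ actions each, over a global alphabet $\Sigma$, we have $\ell=O(kd(n\log n+\log|\Sigma|))$. Our results are the following.

- **Local learning (Theorem 5.5).** Over a given valid distribution with $k$ alphabets, $O(k\ell)$ equivalence queries with arbitrary counter-examples suffice, with $\ell$ measured over that distribution. No membership queries and no backtracking are needed.
- **Main theorem (Theorem 7.1).** With an unknown distribution and arbitrary counter-examples, $4\ell+2$ equivalence queries suffice, and the resulting distribution is globally optimal. For example, let $d$ be the least possible size of the largest component alphabet. Knowing only $\Sigma$, the algorithm never submits a component with more than $d$ actions, and asks at most $(4\ell+d)(|\Sigma|^{d-1}+2)$ membership queries.
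- **Optimality (Propositions 8.1 and 8.2).** In the worst case $\Omega(\ell)$ queries are necessary. The guarantee on alphabets forces an exponent linear in $d$.
- **Separation (Theorem 8.5 and Corollary 8.6).** A learner that avoids exponentially large hypotheses needs $n^{(1-\varepsilon)k}$ queries, even with a given distribution and shortest counter-examples. This applies to the algorithm of [HMNS25].

The upper bounds concern queries. Our algorithms are effective but not time-efficient, and Theorem 8.5 shows that no learner that writes out its hypotheses runs in polynomial time.

## 2. Related Work

The closest work is [NS23, HMNS25]. From it we take the setting, the division into local learners and an Orchestrator, and the notion of a counter-example to a distribution. Like that work, we rely on Mukund's characterization of product languages [Muk02]. The recent timed extension by Chen, Liu and Zhang [CLZ26] still assumes given alphabets and shortest counter-examples. Other compositional learners use outputs, or the absence of synchronization, to attribute behavior to components [Moe18, LGHM23, SBH25].

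Two generic methods already tolerate arbitrary counter-examples. One can run $\mathtt{L}^*$ [Ang87] and decompose the result, at a cost governed by the global state space. One can also use halving [BF72, Lit88], which needs few queries. Its hypotheses are monolithic, however, since a majority of product languages need not be a product language.

Our upper bounds adapt two classical ideas. The weight updates are those of Littlestone's Winnow [Lit88], run over a very large set of features as by Maass and Warmuth [MW98]. Testing a certificate when the current prediction is not an admissible hypothesis is the method of Hellerstein et al. [HPRW96] and Hegedűs [Heg95]. Our adversary in Section 8.3 also follows their pattern.

The difficulty of blaming a negative example on one factor of a product was studied by Chen and Maass [CM94] for rectangles, and by Caulfield and Seshia [CS19] for Cartesian products. The latter prove exponential lower bounds for one type of query at a time. They also show that membership queries and one positive example remove the difficulty. Our lower bound allows both types of query and depends on synchronization.

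The hard predicate in that bound is a variant of a function of Wang and Wu [WW26]. Following Gavinsky [Gav26], they combine cheat sheets [ABK16, ABB+16] with fully linear proofs [BBC+19] to exclude large monochromatic rectangles. We need a further property: a random automaton of polynomial size must accept each positive instance except with *exponentially* small probability. We therefore change the gap and the way the address is computed, and prove all the properties we use.

## 3. Preliminaries

**Notation and terminology.** Fix a finite non-empty alphabet $\Sigma$ of actions. A *trace* is a word in $\Sigma^*$, and $\epsilon$ is the empty trace. The *projection* $\sigma{\restriction}\Gamma$ deletes from $\sigma$ the actions outside $\Gamma$, and applies to languages elementwise. Logarithms are binary.

### 3.1. Labeled Transition Systems and their Languages

A *labeled transition system* (LTS) $M$ has a finite set of states, an initial state, a non-empty alphabet $\Gamma\subseteq\Sigma$ and a partial transition function. Thus all our LTSs are deterministic. The language $\mathcal L(M)\subseteq\Gamma^*$ consists of the traces that can be executed from the initial state. The languages of LTSs are exactly the non-empty prefix-closed regular languages. This class is effectively closed under projection.

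We say that $M$ *blocks* $\sigma\in\Sigma^*$ if $\sigma{\restriction}\Gamma\notin\mathcal L(M)$. Let $M_1,\dots,M_k$ have alphabets that cover $\Sigma$. In their *parallel composition*, an action is executed jointly by all components whose alphabet contains it. Hence
$$\mathcal L(M_1\parallel\dots\parallel M_k)=\{\sigma\in\Sigma^*\mid\text{no }M_i\text{ blocks }\sigma\}.$$
The *size* of a composition is the sum of the numbers of states of its components.

**Example 3.1 (Running example).** Let $M_1$ over $\{a,b\}$ execute the prefixes of $(ab)^*$, and let $M_2$ over $\{b,c\}$ execute the prefixes of $(bc)^*$. Their composition is a two-place buffer. It executes $abcab$, whereas $abab$ is blocked by $M_2$.

### 3.2. Active Automata Learning

Throughout, $L\subseteq\Sigma^*$ is the language of the system under learning. A *membership query* asks the Teacher whether a trace lies in $L$. An *equivalence query* submits a parallel composition $\mathcal H$. The Teacher answers *yes* if $\mathcal L(\mathcal H)=L$, and otherwise returns any trace in the symmetric difference. This counter-example is *positive* if it lies in $L$ and *negative* otherwise.

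Each answer other than a *yes* to an equivalence query gives one *observation*, a trace with its correct label. Learners are deterministic and finish when a hypothesis is accepted.

## 4. Foundation and Overview of the Approach

### 4.1. Distributions and Description Length

**Definition 4.1 (Distribution).** A *distribution* $\Omega$ is a set of non-empty alphabets with union $\Sigma$. Its *width* is the size of its largest alphabet. Its *degree* $\deg\Omega$ is the largest number of its alphabets that share an action. A composition is *over* $\Omega$ if its components have alphabets in $\Omega$.

We say that $\Omega$ *models* a language $K$, written $\Omega\models K$, if there are languages $K_\Gamma\subseteq\Gamma^*$ with $K=\{\sigma\mid\sigma{\restriction}\Gamma\in K_\Gamma\text{ for all }\Gamma\in\Omega\}$. The *width of $K$* is the least width of a distribution that models it.

Define
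$$\mathrm{cl}_\Omega(K)=\{\sigma\in\Sigma^*\mid\sigma{\restriction}\Gamma\in K{\restriction}\Gamma\text{ for all }\Gamma\in\Omega\}\supseteq K.$$

**Lemma 4.2 ([Muk02, Lemma 5.2]).** *$\Omega\models K$ if and only if $\mathrm{cl}_\Omega(K)=K$.*

Let $\Omega^{(i)}$ consist of all $i$-element subsets of $\Sigma$, for $1\le i\le|\Sigma|$. If $\Omega$ has width at most $i$, then $K\subseteq\mathrm{cl}_{\Omega^{(i)}}(K)\subseteq\mathrm{cl}_\Omega(K)$. Therefore
$$\Omega^{(i)}\models K\iff K\text{ has width at most }i.\tag{1}$$

**Definition 4.3 (Description length).** A *candidate* is an LTS with states $1,\dots,n$, for some $n$, and initial state $1$. If its alphabet has $g$ actions, its *cost* is
$$\|M\|=\lceil ng\log(n+1)+g\log|\Sigma|\rceil+n+g.$$
The *description length* $\ell$ of $L$ is the minimum of $\sum_i\|M_i\|$ over all compositions of candidates with language $L$.

There are at most $|\Sigma|^g(n+1)^{ng}$ candidates with $n$ states and $g$ actions. So only finitely many candidates have any given cost, and
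$$\sum_M2^{-\|M\|}\le\sum_{n,g\ge1}2^{-n-g}=1.\tag{2}$$

### 4.2. Overview of the Approach

A negative counter-example is blocked by some component, but the learner cannot see which. In [HMNS25], the affected local learners all exclude its projection and backtrack if this proves spurious. Shortest counter-examples are needed to ensure that the correction arrives.

Our local learners keep weights on candidates, and a negative counter-example only increases weights. A spurious one adds a bounded amount of wrong weight, so the analysis does not need it ever to be corrected (Section 5).

An arbitrary Teacher also need not supply the traces that expose a wrong distribution. The Orchestrator therefore combines the local weights into a *forecast* of $L$. If the current distribution does not model the forecast, a few membership queries refute one of the two (Section 6). The weights are retained when the distribution changes, so one bound on the number of updates covers the entire run (Section 7).

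## 5. Local Learners

### 5.1. Weights and Updates

Fix a family $\mathcal G$ of non-empty subsets of $\Sigma$. The local learner for $\Gamma\in\mathcal G$ stores a weight for every candidate with alphabet $\Gamma$. Initially all weights are $0$, as is a shared counter $\nu$. There are two operations.

- $\mathrm{Update}(\sigma,+)$: set to $0$ the weight of every candidate that blocks $\sigma$.
- $\mathrm{Update}(\sigma,-)$: double the weight of every candidate that blocks $\sigma$. Then increment $\nu$ and *release* the candidates of cost $\nu$, by giving each the weight $2^{-\nu}$.

The learner for $\Gamma$ needs only $\sigma{\restriction}\Gamma$ and the sign.

**Definition 5.1 (Score).** For $u\in\Gamma^*$, the *local score* $s_\Gamma(u)$ is the total weight of the candidates with alphabet $\Gamma$ that block $u$. The *score* of $\sigma\in\Sigma^*$ is $s(\sigma)=\sum_{\Gamma\in\mathcal G}s_\Gamma(\sigma{\restriction}\Gamma)$.

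**Example 5.2.** In Example 3.1, the negative trace $abab$ is spurious for $\{a,b\}$. Its update doubles the weight of $M_2$ and leaves that of $M_1$ unchanged, if both have been released. It may also double the weights of wrong candidates over $\{a,b\}$. A later update with $(abcab,+)$ would erase those weights.

**Lemma 5.3.** *At every stage, $\{u\in\Gamma^*\mid s_\Gamma(u)<1\}$ and $\{\sigma\in\Sigma^*\mid s(\sigma)<1\}$ are languages of LTSs that can be computed from the weights.*

*Proof.* Finitely many candidates have non-zero weight. A product automaton can record which of them block the trace read so far, so both languages are effectively regular. No candidate blocks $\epsilon$, and a candidate that blocks a trace blocks all its extensions. Hence both languages contain $\epsilon$ and are prefix-closed. ∎

### 5.2. Correctness

**Lemma 5.4.** *Let $L=\mathcal L(M_1\parallel\dots\parallel M_k)$, where the $M_i$ are candidates with alphabets in $\mathcal G$, and let $\lambda=\sum_i\|M_i\|$. Consider a sequence of updates and a number $\theta\geq0$ such that:*

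1. *each negative update is applied to some $\sigma\notin L$ with $s(\sigma)\le\theta$ and all local scores below $1$;*
2. *each positive update is applied to some $\sigma\in L$ with $s(\sigma)\ge1$.*

*Then there are at most $2\lambda$ negative updates and at most $1+2\lambda\theta$ positive updates.*

*Proof.* After $\max_i\|M_i\|\le\lambda$ negative updates, every $M_i$ has been released. No $M_i$ blocks a trace of $L$, so its weight never decreases.

Charge each later negative update to some $M_i$ that blocks its trace. By condition 1, the weight of this $M_i$ is below $1$ at that moment, and the update doubles it. The weight started at $2^{-\|M_i\|}$, so $M_i$ is charged at most $\|M_i\|$ times. This gives at most $2\lambda$ negative updates in all.

Now consider the sum of all weights. By (2), all releases together add at most $1$. The doubling in a negative update adds $s(\sigma)\le\theta$. A positive update removes $s(\sigma)\ge1$. Since the sum is never negative, there are at most $1+2\lambda\theta$ positive updates. ∎

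For a given distribution $\Omega$, this already yields an algorithm. Take $\mathcal G=\Omega$, and let each local learner propose an LTS $\mathcal H_\Gamma$ for $\{u\mid s_\Gamma(u)<1\}$. Submit their composition, update with the counter-example, and repeat.

**Theorem 5.5.** *Suppose that $L$ is the language of a composition over $\Omega$ of total cost $\lambda$. For every Teacher, this algorithm returns a composition over $\Omega$ with language $L$. It asks no membership queries and at most $2\lambda(|\Omega|+1)+2$ equivalence queries.*

*Proof.* A negative counter-example is accepted by the hypothesis. So all its local scores are below $1$, and its score is below $|\Omega|$. A positive counter-example has some local score at least $1$. Apply Lemma 5.4 with $\theta=|\Omega|$, and add the final query. ∎

## 6. Counter-examples to Distributions

From now on, $\mathcal G$ is the family of all non-empty subsets of $\Sigma$.

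### 6.1. The Forecast

**Definition 6.1 (Forecast).** The *forecast* is $F=\{\sigma\in\Sigma^*\mid s(\sigma)<1\}$. A *mistake* is a pair $(\sigma,-)$ with $\sigma\in F\setminus L$, or a pair $(\sigma,+)$ with $\sigma\in L\setminus F$.

**Proposition 6.2.** *If each update is applied to a mistake of the current forecast, there are at most $4\ell+1$ updates.*

*Proof.* Apply Lemma 5.4 with $\theta=1$ to a composition of cost $\ell$. ∎

### 6.2. Testing a Distribution

Following [HMNS25], a *counter-example to $\Omega$* is a trace $\sigma\notin L$ together with traces $\sigma_\Gamma\in L$ such that $\sigma_\Gamma{\restriction}\Gamma=\sigma{\restriction}\Gamma$ for every $\Gamma\in\Omega$. It shows that $\sigma\in\mathrm{cl}_\Omega(L)\setminus L$, so $\Omega\not\models L$ by Lemma 4.2.

**Proposition 6.3.** *If $\Omega\not\models F$, one can compute a set of at most $\deg\Omega+2$ traces, called a* probe, *with the following property. Either $F$ and $L$ disagree on a trace of the probe, or the probe forms a counter-example to $\Omega$.*

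*Proof.* By Lemma 4.2, the regular language $\mathrm{cl}_\Omega(F)\setminus F$ is non-empty. Let $\sigma$ be a shortest member. As $\epsilon\in F$, we can write $\sigma=\sigma'a$. The language $\mathrm{cl}_\Omega(F)$ is prefix-closed, so minimality gives $\sigma'\in F$.

For $\Gamma\in\Omega$ with $a\notin\Gamma$, put $\sigma_\Gamma=\sigma'$. For each of the at most $\deg\Omega$ remaining alphabets, choose $\sigma_\Gamma\in F$ with $\sigma_\Gamma{\restriction}\Gamma=\sigma{\restriction}\Gamma$. Such a trace exists because $\sigma\in\mathrm{cl}_\Omega(F)$.

The probe consists of $\sigma$ and all the $\sigma_\Gamma$. If $F$ and $L$ agree on it, then $\sigma\notin L$ and every $\sigma_\Gamma$ lies in $L$. ∎

The shortest trace in this proof is computed by the learner from $F$. Nothing is assumed about the Teacher.

**Example 6.4.** In Example 3.1, suppose that $F=L$ and $\Omega=\{\{a\},\{b\},\{c\}\}$. We can take $\sigma=b$, $\sigma'=\epsilon$ and $\sigma_{\{b\}}=ab$. Three membership queries refute $\Omega$.

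## 7. The Orchestrator

The Orchestrator receives a list $\Omega_1,\Omega_2,\dots$ of distributions, most preferred first. The list need not reflect any knowledge of the system. It may contain all distributions, sorted by an arbitrary measure of quality. We only require that one of them models $L$, which is automatic if $\{\Sigma\}$ occurs.

**Algorithm 1 (Orchestrator).** Initialize the local learners and set $i=1$. Repeat the following round, where $F$ is the current forecast.

1. If $\Omega_i\models F$, build an LTS $\mathcal H_\Gamma$ for $F{\restriction}\Gamma$, for each $\Gamma\in\Omega_i$, and submit their composition.
   - If the answer is *yes*, return it.
   - Otherwise, update with the labeled counter-example.
2. If $\Omega_i\not\models F$, ask membership queries on a probe for $\Omega_i$.
   - If they reveal a mistake, update with one such mistake.
   - Otherwise, increment $i$.

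By Lemmas 4.2 and 5.3, the test $\Omega_i\models F$ compares two regular languages and needs no queries. We can now prove the main theorem.

**Theorem 7.1.** *Let $L$ have description length $\ell$. Let $\Omega_j$ be the first distribution in the list that models $L$, and let $\Delta=\max_{i\le j}\deg\Omega_i$. Whatever counter-examples the Teacher returns, Algorithm 1 terminates, and:*

1. *it returns a composition over $\Omega_j$ with language $L$;*
2. *each hypothesis is over some $\Omega_i$ with $i\le j$;*
3. *its observations contain a counter-example to every $\Omega_i$ with $i<j$;*
4. *it asks at most $4\ell+2$ equivalence queries and at most $(4\ell+j)(\Delta+2)$ membership queries.*

*Proof.* In a round of the first kind, the hypothesis has language $\mathrm{cl}_{\Omega_i}(F)=F$. So any counter-example is a mistake. Updates in rounds of the second kind are on mistakes by construction. By Proposition 6.2, at most $4\ell+1$ rounds end with an update.

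By Proposition 6.3, the index $i$ is incremented only after a counter-example to $\Omega_i$ has been observed. There is no counter-example to $\Omega_j$. Hence $i\le j$ throughout, which proves item 2, and at most $j-1$ rounds end with an increment.

A round with neither an update nor an increment returns, so the algorithm terminates. The Teacher has then accepted a composition over $\Omega_i$. Thus $\Omega_i\models L$, which forces $i=j$. This proves items 1 and 3.

Every equivalence query but the last causes an update, so there are at most $4\ell+2$ of them. At most $(4\ell+1)+(j-1)$ rounds use a probe, and each probe has at most $\Delta+2$ traces. This proves item 4. ∎

**Corollary 7.2.** *Let $L$ have width $d$. Each of the following is achieved with arbitrary counter-examples and at most $4\ell+2$ equivalence queries, without knowing $\ell$ or $d$.*

- *(a) Given only $\Sigma$, one can learn a composition of optimal width $d$, never submitting a hypothesis of larger width, with at most $(4\ell+d)(|\Sigma|^{d-1}+2)$ membership queries.*
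- *(b) Given $\Omega\models L$, one can learn a composition over $\Omega$, using only hypotheses over $\Omega$, with at most $(4\ell+1)(\deg\Omega+2)$ membership queries.*

*Proof.* For (a), use the list $\Omega^{(1)},\dots,\Omega^{(|\Sigma|)}$. By (1) we have $j=d$, and $\deg\Omega^{(i)}=\binom{|\Sigma|-1}{i-1}\le|\Sigma|^{d-1}$ for $i\le d$. For (b), use the list containing only $\Omega$. ∎

When components synchronize in pairs, (b) uses $O(\ell)$ queries in total. None of the bounds depends on the number of global states or on the length of counter-examples.

**Remark 7.3 (Size of the output).** Once the Teacher has accepted, $L$ is known. A finite search, without queries, then finds a smallest composition over $\Omega_j$, or a composition of cost exactly $\ell$. If only the output has to be decomposed, one can use the list containing only $\{\Sigma\}$. The algorithm is then plain Winnow and asks no membership queries.

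**Remark 7.4 (Size of the hypotheses).** Let $m$ be the length of the longest counter-example. At the cost of $\lceil\log m\rceil$ further equivalence queries, each $\mathcal H_\Gamma$ can be limited to $(|\Gamma|+1)^{2m}$ states.

To do so, keep a bound $h$, initially $1$. Let $\mathcal H_\Gamma$ be a smallest LTS that agrees with $F{\restriction}\Gamma$ on traces of length at most $h$. A prefix tree shows that $(|\Gamma|+1)^h$ states suffice. A counter-example that is not a mistake must be longer than $h$. In that case, double $h$ instead of updating. This happens only finitely often between two updates, because $\mathcal H_\Gamma$ is exact once $h$ is at least twice the number of states of an LTS for $F{\restriction}\Gamma$. So the algorithm still terminates. Since $h$ is doubled only while $h<m$, both bounds follow.

## 8. Lower Bounds

We now assess the three costs of the algorithm: the factor $\ell$, the exponent in Corollary 7.2(a), and the size of the hypotheses.

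### 8.1. Description Length

The first bound is a routine variant of the known estimate for the VC dimension of automata [IT97]. We use a theorem of Maass and Turán [MT92]. If a concept class over a finite domain shatters $v$ points, then learning it from membership queries and unrestricted equivalence queries takes at least $v/7$ queries in the worst case.

**Proposition 8.1.** *For $n\ge8$ and $d\ge2$, learning compositions of $k$ LTSs with at most $n$ states, over given disjoint alphabets of size $d$, takes $\Omega(kdn\log n)$ queries.*

*Proof.* Let $b=\lfloor\log(n/4)\rfloor$, and name two actions of a component $0$ and $1$. The component has states $p_u$ and $q_u$ for all binary words $u$ of length at most $b$, and starts in $p_\epsilon$. Its transitions are:

- $p_u\xrightarrow{x}p_{ux}$ for $|u|<b$ and $x\in\{0,1\}$;
- $p_u\xrightarrow{a}q_{f(u,a)}$ for $|u|=b$ and every action $a$, where $f(u,a)\in\{0,1\}^b$ is arbitrary;
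- $q_{xu}\xrightarrow{0}q_u$ for $x\in\{0,1\}$, and $q_{1u}\xrightarrow{1}q_u$.

For $|u|=b$, the trace $ua0^{i-1}1$ is executable exactly when bit $i$ of $f(u,a)$ is $1$. The $k$ components can be chosen independently, so $kd2^bb$ traces are shattered. There are finitely many languages in this class and each is finite, so the theorem applies. ∎

Here $\ell=O(kdn\log n)$ whenever $kd\le n^n$. Thus Corollary 7.2(b) is optimal up to a constant factor for distributions of bounded degree.

### 8.2. Width

Call a learner *width-respecting* if, for every target and every Teacher, it never submits a hypothesis whose distribution is wider than the width of the target. The learner of Corollary 7.2(a) is width-respecting.

**Proposition 8.2.** *Let $d\ge3$ and let $q\ge d$ be prime. There is a system of width $d$, with $q+1$ actions and fewer than $q$ components of $q+1$ states, on which every width-respecting learner needs at least $(q/d)^{(d-3)/2}$ queries.*

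*Proof.* Put $e=d-2$, $A=\{a_j\mid j\in\mathbb F_q\}$ and $\Sigma=A\cup\{\#\}$. For $u\in A^*$, let $\mathrm{cnt}(u)\in\mathbb F_q^q$ count each action modulo $q$. Let $\mathcal C$ be the set of value tables of polynomials of degree less than $e$ over $\mathbb F_q$. Arbitrary values at any $e$ positions determine exactly one element of $\mathcal C$. Define
$$L=A^*\cup\{u\#\mid u\in A^*,\ \mathrm{cnt}(u)\in\mathcal C\}.$$

Membership in $\mathcal C$ amounts to $q-e$ linear equations, each involving the first $e$ positions and one other. A component with $d$ actions and $q+1$ states checks one equation, enables $\#$ when it holds, and stops after $\#$. So $L$ has width at most $d$.

Conversely, every trace $u\#$ lies in $\mathrm{cl}_{\Omega^{(d-1)}}(L)$. For an alphabet without $\#$, the trace $u$ is a witness. An alphabet with $\#$ contains only $e$ other actions, and we obtain a witness by inserting actions outside it until the counts lie in $\mathcal C$. As $\mathcal C\ne\mathbb F_q^q$, the width is exactly $d$.

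Consider the moment just before the learner first submits a hypothesis of width $d$. Let $O$ consist of $\epsilon$ and the prefixes of its positive observations, and put $L'=\mathrm{cl}_{\Omega^{(d-1)}}(O)$. This is the language of a composition of width $d-1$, and it contains all positive observations. If it contained no negative observation, the same run would be possible with target $L'$, and the learner would not be width-respecting.

Hence there is some $\sigma\in L'\setminus L$. No action $a$ follows a $\#$ in $\sigma$, as projection on an alphabet containing $a$ and $\#$ shows. Therefore $\sigma=u\#$ with $z=\mathrm{cnt}(u)\notin\mathcal C$.

Let $\mathcal C_z$ be the set of elements of $\mathcal C$ that agree with $z$ in at least $e$ positions. Since $\sigma\in L'$, each of them is $\mathrm{cnt}(v)$ for an observed trace $v\#$. So the learner has made at least $|\mathcal C_z|$ queries.

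Choose $y\in\mathcal C$ whose set $B$ of agreements with $z$ is largest, and put $s=|B|$. Then $e\le s<q$. The agreement sets cover all $e$-element sets of positions, so
$$|\mathcal C_z|\ge\binom qe\Big/\binom se\ge(q/s)^{e-1}.$$
Next fix $j\notin B$. For each $J\subseteq B$ of size $e-1$, interpolate $z$ on $J\cup\{j\}$. The result differs from $y$, so within $B$ it agrees with $z$ exactly on $J$. These interpolants are therefore distinct, and
$$|\mathcal C_z|\ge\binom s{e-1}\ge(s/e)^{e-1}.$$
Multiplying the two bounds gives $|\mathcal C_z|^2\ge(q/e)^{e-1}\ge(q/d)^{d-3}$. ∎

### 8.3. Size of the Hypotheses

We construct a language that no small composition accepts, although a random small composition agrees with it on any fixed trace with very high probability. A Teacher can then answer according to this language for a long time.

We use the bounded differences inequality [McD89]. Suppose that flipping one coordinate changes $\varphi:\{\pm1\}^D\to\mathbb R$ by at most $1$. Then, for a uniform argument and $z\ge0$, each of the events $\varphi\ge\mathbb E\varphi+z$ and $\varphi\le\mathbb E\varphi-z$ has probability at most $\exp(-2z^2/D)$.

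#### 8.3.1. A hard predicate

Let $t$ be a sufficiently large power of two, and put
$$b=\log t,\qquad D=t^{10},\qquad r=t^6,\qquad\tau=t^4,\qquad N=bD.$$
Choose a prime $p$ with $8N<p\le16N$. Let $\Pi$ be the set of polynomials of degree less than $2N$ over $\mathbb F_p$. An *address* is a vector $a\in\{\pm1\}^b$, so there are $t$ addresses.

An *instance* is a tuple of $2b+2$ *segments*
$$(x_1,y_1,\dots,x_b,y_b,u,v),$$
where $x_i,y_i\in\{\pm1\}^D$, and $u,v\in\Pi^t$ are tables indexed by addresses. Let $\hat x$ be the polynomial of degree less than $N$ whose values at $1,\dots,N$ are the entries of $x_1\cdots x_b$. Define $\hat y$ likewise. With $\mathrm{dist}$ denoting Hamming distance, put
$$\delta_a=\sum_{i=1}^b\mathrm{dist}(x_i,a_iy_i).$$
The instance is *good* if some address $a$ satisfies both $\delta_a\le r$ and $u_a+v_a=\hat x\hat y$.

Densities refer to the uniform distribution. The good instances have density at most $t/|\Pi|\le1/2$. A *box* is a set of instances of the form $X_1\times Y_1\times\dots\times X_b\times Y_b\times U\times V$.

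**Lemma 8.3.** *A box without good instances has density at most $4^{-t}$.*

*Proof.* Suppose its density is larger. Then so is the density of every $X_i$, of every $Y_i$, and of $U\times V$.

Put $z=r/(2b)$. For large $t$,
$$\exp(-2z^2/D)=\exp(-t^2/(2b^2))\le4^{-t}.$$
Let $\varphi$ be the distance to $X_i$. It vanishes on a set of density greater than $4^{-t}$, so $\mathbb E\varphi<z$. Consequently $\varphi>2z$ holds on a set of density at most $4^{-t}$. Both $Y_i$ and $-Y_i$ therefore contain a point within distance $r/b$ of $X_i$.

So for every address $a$ we can choose $x_i\in X_i$ and $y_i\in Y_i$ with $\delta_a\le r$. Let $f_a=\hat x\hat y$ for this choice. Let $U_a,V_a\subseteq\Pi$ be the sets of entries at address $a$ of the tables in $U$ and $V$. The box has no good instance, so $U_a$ and $f_a-V_a$ are disjoint. Thus $U_a\times V_a$ has density at most $1/4$. As this holds for all $t$ addresses, $U\times V$ has density at most $4^{-t}$, a contradiction. ∎

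Encode an instance in binary, segment by segment. A sign takes one bit, and a coefficient $i\in\{0,\dots,p-1\}$ is written $1^i0^{p-i}$. All encodings have length $m=2N+4tNp$. We decode *every* word in $\{0,1\}^m$, by reading each coefficient as its number of ones modulo $p$. Let $K\subseteq\{0,1\}^m$ be the set of words that decode to good instances.

A *test of length $m$ and memory $W$* is a deterministic automaton that reads exactly $m$ bits and then accepts or rejects. Its states form layers $0,\dots,m$, each with at most $W$ states.

**Lemma 8.4.** *There is an absolute constant $C\ge1$ such that $m\le t^C$ and the following holds. Some random test of length $m$ and memory $t^C$ accepts each word of $K$ with probability at least $1-2^{-t}$, and each other word with probability at most $1/2$.*

*Proof.* Choose $g\in\{\pm1\}^D$ and $\rho\in\mathbb F_p$ uniformly and independently, and build them into the test. For $s\in\{\pm1\}$, let
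$$Z_{i,s}=\tfrac12\bigl(\langle g,x_i\rangle-s\langle g,y_i\rangle\bigr).$$
For a fixed input, this is a sum of $\mathrm{dist}(x_i,sy_i)$ independent uniform signs.

After reading $x_i$ and $y_i$, the test sets $a_i=-1$ if $|Z_{i,+1}|>\tau$. Failing that, it sets $a_i=+1$ if $|Z_{i,-1}|>\tau$. If neither holds, it *gives up*, which means that it will accept.

If it never gives up, it knows an address $a$ before reading $u$ and $v$. For $f\in\Pi$, define
$$\Lambda_a(f)=\sum_{j=1}^N\frac{1-a_{\lceil j/D\rceil}f(j)}2\in\mathbb F_p.$$
Note that $\Lambda_a(\hat x\hat y)=\delta_a\bmod p$, where $0\le\delta_a\le N<p$. With $f=u_a+v_a$, the test accepts exactly when
$$f(\rho)=\hat x(\rho)\hat y(\rho)\qquad\text{and}\qquad\Lambda_a(f)\in\{0,\dots,r\}.\tag{3}$$

*Memory.* The values $\hat x(\rho)$ and $\hat y(\rho)$ are affine functions of the input bits. So are $f(\rho)$ and $\Lambda_a(f)$, once $a$ is known. Each can be accumulated in one field element. The test also stores two integers in $[-D,D]$, a partial address and a flag. Its memory is thus $t^{O(1)}$, as is $m$.

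*Good instances.* Let $a^*$ witness that the instance is good. Each $Z_{i,a_i^*}$ is a sum of at most $r$ signs. So the probability that one of them exceeds $\tau$ in absolute value is at most
$$2b\exp(-\tau^2/(2r))=2b\exp(-t^2/2)\le2^{-t}.$$
Outside this event, the test either gives up or finds $a=a^*$. In both cases it accepts.

*Other instances.* For each $i$, the distances from $x_i$ to $y_i$ and to $-y_i$ add up to $D$. So one of $Z_{i,+1},Z_{i,-1}$ is a sum of at least $D/2$ signs. A sum of $e\ge1$ signs takes any given value with probability at most $1/\sqrt e$. The test therefore gives up with probability at most
$$b(2\tau+1)\sqrt{2/D}\le5b/t\le1/4.$$
Now fix a vector $g$ for which it does not give up. This fixes $a$ and $f$. If $f=\hat x\hat y$, then $\delta_a>r$ and the second condition in (3) fails. Otherwise the first condition holds with probability at most $2N/p\le1/4$. ∎

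#### 8.3.2. The hard systems

**Theorem 8.5.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all $1\le k\le n^c$. There are a distribution $\{\Sigma_1,\dots,\Sigma_k\}$ of width $5$ and a family of systems $M_1\parallel\dots\parallel M_k$ over it, each component having at most $n$ states, with these properties.*

1. *In every system of the family, $\mathcal L(M_i)=L{\restriction}\Sigma_i$ for all $i$, and all traces of $L$ are shorter than $n$.*
2. *Every learner for the family, on some system in it, asks at least $n^{(1-\varepsilon)k}$ queries or submits a hypothesis of size greater than $2^{n^{2c}}$. This holds even if the Teacher returns shortest counter-examples, and hypotheses may be over any distribution.*

Item 1 shows that the hardness is not caused by complicated projections of $L$, which are the targets of the local learners in [HMNS25].

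*Proof.* Let $c=\varepsilon/(12C)$, and let $t$ be the largest power of two not exceeding $n^{3c}$. Then $t^C\le n^{\varepsilon/4}$. Put
$$P=\lceil n^{1-\varepsilon}\rceil,\qquad R=\lceil\log n\rceil,\qquad S=2^{n^{2c}}.$$
Let $K^{(R)}=\{w^R\mid w\in K\}$, where $w^R$ is the concatenation of $R$ copies of $w$.

*Step 1: a stronger test.* Define a random test $T$ on words $w_1\cdots w_R$ with $w_h\in\{0,1\}^m$. It runs an independent copy of the test of Lemma 8.4 on each $w_h$. It also computes
$$\sum_{h=2}^R\sum_{j=1}^m\gamma_{h,j}(w_{h,j}-w_{1,j})\bmod P,$$
with independent uniform $\gamma_{h,j}\in\mathbb Z_P$. It accepts if all copies accept and the sum is zero. The sum is a linear form in the input bits, so $T$ has memory at most $2Pt^C$.

A word of $K^{(R)}$ is rejected with probability at most $R2^{-t}$. Any other word is accepted with probability at most $1/P$. Indeed, if the $w_h$ are not all equal, some $\gamma_{h,j}$ has coefficient $\pm1$ and the sum is uniform. If they all equal some $w\notin K$, the copies all accept with probability at most $2^{-R}\le1/P$.

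*Step 2: the systems.* Let $\Sigma_i=\{0,1,\#,\alpha_i,\beta_i\}$, where $\alpha_i$ and $\beta_i$ are private to component $i$. Independently for each $i$, draw a copy $T_i$ of $T$ and a uniform *password* $z_i\in\{\alpha_i,\beta_i\}^t$. Let $\mathcal L(M_i)$ be the prefix closure of
$$\{0,1\}^{Rm}\ \cup\ \{w\#\mid T_i\text{ accepts }w\}\ \cup\ \{\alpha_i,\beta_i\}^t\{0,1\}^{Rm}\ \cup\ z_i\{0,1\}^{Rm}\#.$$
The family consists of all possible outcomes. The number of states needed for $M_i$ is at most
$$(Rm+1)\cdot2Pt^C+O(t+Rm)=O(n^{1-\varepsilon/2}\log n),$$
which is at most $n$ for large $n$. Traces of $L$ have length at most $kt+Rm+1<n$. A trace of $M_i$ becomes a trace of $L$ when preceded by the passwords of all other components. This proves item 1.

*Step 3: a reference language.* All systems in the family have the same set $L_0$ of traces without $\#$. Define
$$L^\circ=L_0\cup\{w\#\mid w\in K^{(R)}\}.$$
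Every system agrees with $L^\circ$ on traces of length at most $Rm$. We claim that, for every fixed trace $\sigma$,
$$\Pr[L\text{ and }L^\circ\text{ disagree on }\sigma]\le n^{-(1-\varepsilon)k}.\tag{4}$$

Only traces containing $\#$ matter. A trace $w\#$ with $w\in\{0,1\}^{Rm}$ lies in $L$ exactly when every $T_i$ accepts $w$. The probability of disagreement is thus at most $kR2^{-t}$ if $w\in K^{(R)}$, and at most $P^{-k}$ otherwise.

Any other trace containing $\#$ lies outside $L^\circ$. If it has no private action, it also lies outside $L$. If it has a private action of some component $i$, it can lie in $L$ only if its projection on $\{\alpha_i,\beta_i\}$ is $z_i$. This has probability at most $2^{-t}$.

For large $n$ we have $t>n^{3c}/2\ge k\log n+\log(kR)$, and (4) follows.

*Step 4: no small hypothesis is right.* We show that every composition $\mathcal H$ of size at most $S$ disagrees with $L^\circ$ on a trace of length $Rm+1$. Suppose not.

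A component of $\mathcal H$ with $s$ states yields a complete deterministic automaton over $\{0,1\}$, with at most $s+1$ states, that accepts $w$ exactly when the component does not block $w\#$. These automata have at most $2S$ states together. For an instance $I$, run them on its encoding repeated $R$ times. By assumption, they all accept if $I$ is good, and one of them rejects otherwise.

Fix one automaton, and record its states at the ends of the $\kappa=(2b+2)R$ segments that it reads. The instances with a given record form a box. This is because the record only requires each occurrence of a segment to lead from one prescribed state to another. If the last recorded state is rejecting, the box contains no good instance.

So the instances that are not good are covered by at most $(2S)^\kappa$ boxes without good instances. Lemma 8.3 gives $(2S)^\kappa4^{-t}\ge1/2$, that is,
$$\kappa(n^{2c}+1)\ge2t-1>n^{3c}-1.$$
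As $\kappa=O(\log^2n)$, this is false for large $n$.

*Step 5: the Teacher.* Run the learner, answering according to $L^\circ$ and always choosing a shortest counter-example. Stop just before it asks query number $\lceil n^{(1-\varepsilon)k}\rceil$ or submits a hypothesis of size greater than $S$. By Step 4, no hypothesis has been accepted, and all counter-examples have length at most $Rm+1$.

Fewer than $n^{(1-\varepsilon)k}$ observations have been made. By (4) and a union bound, some system in the family agrees with all of them. For this system all the answers are correct. The counter-examples are also shortest for it, since it agrees with $L^\circ$ on all shorter traces. On this system, the learner goes on to ask the query before which we stopped. This proves item 2. ∎

These systems have $\ell=O(kn\log n)$. Taking $k=\lfloor n^c\rfloor$ shows that every learner that writes out its component LTSs needs time $2^{\ell^{\Omega(1)}}$ in the worst case. By Remark 7.4, hypotheses of size $2^{O(n)}$ do suffice for polynomially many queries here, since shortest counter-examples have length at most $n$.

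**Corollary 8.6.** *On some system of Theorem 8.5, the algorithm of [HMNS25] needs at least $n^{(1-\varepsilon)k}$ queries, even with shortest counter-examples and for any fixed way of making its choices. The algorithm of Corollary 7.2(a) learns every such system with $O(k^5n\log n)$ queries, from arbitrary counter-examples.*

*Proof.* Suppose that the algorithm of [HMNS25] always finishes with fewer than $n^{(1-\varepsilon)k}$ queries on the family. Each of its local hypotheses is a minimal LTS consistent with an observation table. It is therefore no larger than the prefix tree of the positive entries.

Every positive entry other than $\epsilon$ is the projection of a trace of $L$ that is a prefix of an observed trace. By item 1 of Theorem 8.5, the tree has at most $1+n^{k+1}$ states. There are $2k+3$ actions, and so at most $2^{2k+3}$ alphabets. Every hypothesis thus has size at most $2^{2k+3}(1+n^{k+1})\le2^{n^{2c}}$ for large $n$. This contradicts item 2.

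The second claim follows from $d\le5$, $|\Sigma|=2k+3$ and $\ell=O(kn\log n)$. ∎

Finally, the exponent in Theorem 8.5 cannot be improved substantially. The proof combines halving with Myhill–Nerode certificates, as in [CF20], and adds an averaging step.

**Proposition 8.7.** *Given $n\ge2$ and $k$, compositions of $k$ LTSs with at most $n$ states can be learned with $O(k|\Sigma|\,n^{k+1}\log n)$ queries, using monolithic hypotheses with at most $2n^k+2$ states.*

*Proof.* Let $\mathcal V$ be the set of languages of such compositions that agree with the observations. Adding self-loops extends any component to the alphabet $\Sigma$, so initially $|\mathcal V|\le(n+1)^{kn|\Sigma|}$. Each member has at most $B=n^k+1$ Nerode classes. Let $G$ be the set of traces that lie in more than half of the members. It is the language of an LTS.

If $G$ has fewer than $2B$ Nerode classes, submit its minimal LTS. A counter-example removes at least half of $\mathcal V$.

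Otherwise choose $2B$ traces that are pairwise inequivalent for $G$. Each member of $\mathcal V$ identifies at least $B$ of the $B(2B-1)$ pairs. So some pair $\sigma,\sigma'$ is identified by at least a $1/(2B)$ fraction of $\mathcal V$. Choose $w$ such that $G$ contains exactly one of $\sigma w$ and $\sigma'w$, and query both. An answer that contradicts $G$ removes at least half of $\mathcal V$. If neither answer does, all members identifying the pair are removed.

Hence there are $O(B\,kn|\Sigma|\log n)$ rounds, each with at most two queries. ∎

## 9. Conclusion

A synchronizing system with an unknown decomposition can be learned from arbitrary counter-examples, over an optimal distribution, with a number of equivalence queries linear in the description of its components. For bounded width, the total number of queries is polynomial. In the worst case these savings require exponentially large hypotheses. Without them, the number of queries is close to the product of the component sizes.

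Two questions remain. The hard systems of Theorem 8.5 let all components synchronize on the same actions, and we do not know whether the same exponent holds when components synchronize in pairs. Also, for fixed $d$, the best exponent of $|\Sigma|$ for width-respecting learners lies between $d/2-O(1)$ and $d-1$, and its exact value is open.
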